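\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sch}{\mathcal{S}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\cc}{{\bm{c}}}
\newcommand{\lieA}{\mathfrak{a}}
\newcommand{\lieN}{\mathfrak{n}}
\newcommand{\bdX}{\partial X}
\newcommand{\iprod}[1]{\langle#1\rangle}
\newcommand{\iiprod}[1]{(\!(#1)\!)}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}

\title{Ridgelet Reconstruction and Universality on Noncompact Symmetric Space:\\ Short Proofs based on Rescaling and Lie's Theorem}
\author{Claude}
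\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sonoda, Ishikawa and Ikeda introduced a fully-connected network on a noncompact symmetric space, inverted it by a ridgelet transform, and deduced that finite networks are universal. We simplify the proofs of both results. The reconstruction formula follows from one rescaling in an absolutely convergent integral, which exhibits analysis followed by synthesis as an approximate identity. This gives the pointwise and the $L^2$ statements together, for every tempered activation and every ridgelet function for which the constant in the formula exists. Universality follows from the theorems of Lie, Weyl and Stone-Weierstrass, with no Fourier analysis, and it holds for every continuous non-polynomial activation.
\end{abstract}

\section{Introduction}

Hyperbolic spaces and spaces of positive definite matrices are common input domains in geometric deep learning. To treat them together, \citet{SII2022} proposed the neuron
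\[
x\mapsto\sigma(a\iprod{x,u}-b)\,e^{\varrho\iprod{x,u}}
\]
on a noncompact symmetric space $X=G/K$, in which horospheres take the place of hyperplanes. Their main theorem (Theorem~4.3 there) is the \emph{reconstruction formula} $S[R[f;\rho]]=\iiprod{\sigma,\rho}f$, where $S$ superposes neurons and the \emph{ridgelet transform} $R$ supplies the weights. From it they derive the \emph{$cc$-universality} of finite networks (Theorem~4.4 there). This study gives a short and complete proof of each.

\paragraph{The Fourier Slice Method.}
The only proof of this formula that we know is the original one, presented again by \citet{SII2024}. It takes the Fourier transform of the network in $b$, substitutes $\lambda=\omega a$, solves the resulting equation by an ansatz, and transforms back to identify the ansatz with $R$. For a general $\sigma\in\Sch'(\RR)$ the calculation is formal. The Fourier transform $\sigma^\sharp$ need not be a function, and the substitution degenerates at $\omega=0$, where $\sigma^\sharp$ is singular for ReLU and for sigmoids. On Euclidean space, \citet{SII2026} justify the method by constructing weighted Sobolev spaces of activations and parameters.

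\paragraph{The Group-Theoretic Method.}
\citet{SHII2025} obtain reconstruction formulas in a few lines from Schur's lemma, assuming that $S\circ R$ is bounded and that the group acts irreducibly on $L^2$. The action of $G$ on $L^2(G/K)$ is not irreducible, so that argument does not cover the present case.

\paragraph{Historical Overview.}
The ridgelet transform goes back to \citet{Murata1996}, \citet{Candes1998} and \citet{Rubin1998}. \citet{SM2017} extended it to unbounded activations by working modulo polynomials. Reduction to an approximate identity is the idea of the convolution-backprojection method on Euclidean space \citep{Rubin2004,Izuki2026}, the closest precedent for our first proof. The rescaling we use is taken from the textbook proof of Fourier inversion \citep[Ch.~I]{SW1971}.

The Stone-Weierstrass approach to universality is due to \citet{Hornik1989}, and our one-variable step is the argument of \citet{Leshno1993} and \citet{Pinkus1999}. \citet{Ismailov2026} uses such a reduction to one variable on general non-Euclidean spaces. On hyperbolic space, \citet{Wang2021} proved universality by the Hahn-Banach theorem. The link between highest weight vectors and horospherical exponentials is classical; see \citet[Ch.~V, \S~4]{GGA} and \citet{HPV2002}.

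\subsection*{Contributions of This Study}
The first observation is that the textbook rescaling works for any kernel $q(a\cdot t)$, and not only for $e^{ia\cdot t}$. Integrating out the bias turns $(\sigma,\rho)$ into such a kernel, with $q$ an ordinary continuous function. The reconstruction formula then follows by dominated convergence, with no singular substitution, ansatz or auxiliary function space.

The second observation is that universality requires no integral representation. Every polynomial function on $X$ is a \emph{finite} sum of horospherical exponentials, so there is no ridgelet integral to estimate, truncate or discretize.

\paragraph{Remarks on the Statements.}
The original theorem leaves the meaning of its integrals open, and $\iiprod{\sigma,\rho}$ can diverge, for example when $\sigma=\rho$ is a Gaussian. We assume only that it exists as an improper integral. We sum the integral over $a$ with a window, which has no effect when that integral converges absolutely. Appendix~\ref{sec:conv} shows that the window can be dropped under the usual admissibility conditions, but not in general. The original universality statement needs a correction, since its hypothesis admits polynomial activations, including $\sigma=0$.

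\subsection*{Notations}
We write $\Sch$ and $\Sch'$ for Schwartz functions and tempered distributions, and $\rho^\sharp(\omega):=\int\rho(b)e^{-ib\omega}\dd b$. An integral against $\sigma$ or $\sigma^\sharp$ means the action of a distribution. This action commutes with the integral of any continuous $\Sch$-valued function whose seminorms are all integrable. Translation or modulation by $z$ increases each seminorm at most polynomially in $z$. These two facts justify every exchange of a distribution with an integral below.

\section{Rescaling Argument on Euclidean Space}\label{sec:euclid}

Fix $\sigma\in\Sch'(\RR)$ and $\rho\in\Sch(\RR)$. Put $\nu:=\sigma^\sharp\overline{\rho^\sharp}$, and write $\nu[h]:=\int\sigma^\sharp\,\overline{\rho^\sharp}\,h\,\dd\omega$ for a smooth function $h(\omega)$ with bounded derivatives.

\subsection{How to Read the Scalar Product}
Take a real radial $\varphi\in C_c^\infty(\RR^r\setminus\{0\})$ with $\int\varphi=1$, and put
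\[
\eta(\omega):=\int_{|t|\le|\omega|}\varphi(t)\dd t,\qquad
\chi(a):=\int_{\RR^r}\varphi(t)e^{-ia\cdot t}\dd t.
\]
The \emph{cutoff} $\eta$ is real, even and smooth, vanishes near $0$, and equals $1$ near infinity. Every such function arises in this way. The \emph{window} $\chi$ is a radial Schwartz function with $\chi(0)=1$. We read $\int\sigma^\sharp\overline{\rho^\sharp}|\omega|^{-r}\dd\omega$ as the improper integral
\[
C(\infty):=\lim_{s\to\infty}C(s),\qquad C(s):=\nu\big[|\omega|^{-r}\eta(s\omega)\big],
\]
and call it \emph{absolutely convergent} if $\int_1^\infty|C'(s)|\dd s<\infty$. For example, if $\nu|\omega|^{-r}$ is an integrable function on $\RR\setminus\{0\}$, then the convergence is absolute by Tonelli's theorem, and $C(\infty)$ is the Lebesgue integral.

\subsection{How to Turn the Network into an Approximate Identity}

\begin{lem}\label{lem:key}
The function $\kappa(t):=\nu[\varphi(\omega t)]$ on $\RR^r$ is radial, continuous and of polynomial growth, and
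\begin{equation}\label{eq:mass}
\int_{|t|\le s}\kappa(t)\dd t=C(s).
\end{equation}
Let $g\in\Sch(\RR^r)$ and $\gamma(a,b):=\int g(t)\overline{\rho(a\cdot t-b)}\dd t$. Then, for all $y\in\RR^r$ and $\eps>0$,
\begin{equation}\label{eq:key}
\int_{\RR^r}\chi(\eps a)\int_\RR\gamma(a,b)\sigma(a\cdot y-b)\,\dd b\,\dd a
=(2\pi)^{r-1}\int_{\RR^r}\kappa(t)g(y-\eps t)\dd t.
\end{equation}
\end{lem}

\begin{proof}
\textbf{Step 1 (integrate out the bias).} The correlation
\[
q(z):=\int_\RR\sigma(z+b)\overline{\rho(b)}\dd b=\frac1{2\pi}\nu[e^{i\omega z}]
\]
is continuous and of polynomial growth, and
\begin{equation}\label{eq:bias}
\int_\RR\gamma(a,b)\sigma(a\cdot y-b)\dd b=\int_{\RR^r}q(a\cdot t)g(y-t)\dd t.
\end{equation}

\textbf{Step 2 (rescale).} The substitution $(a,t)\mapsto(a/\eps,\eps t)$ preserves both $a\cdot t$ and $\dd a\,\dd t$. Hence
\[
\iint\chi(\eps a)\,q(a\cdot t)\,g(y-t)\,\dd a\,\dd t=\iint\chi(a)\,q(a\cdot t)\,g(y-\eps t)\,\dd a\,\dd t,
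\]
where both integrals converge absolutely. Since $\int\chi(a)e^{i\omega a\cdot t}\dd a=(2\pi)^r\varphi(\omega t)$, we have $\int\chi(a)q(a\cdot t)\dd a=(2\pi)^{r-1}\kappa(t)$. This gives \eqref{eq:key} and the stated properties of $\kappa$. For \eqref{eq:mass}, apply $\nu$ to the identity $\int_{|t|\le s}\varphi(\omega t)\dd t=|\omega|^{-r}\eta(s\omega)$.
\end{proof}

As $\kappa$ is radial, \eqref{eq:mass} shows that absolute convergence means exactly $\kappa\in L^1(\RR^r)$. In that case $\int\kappa=C(\infty)$.

\section{Harmonic Analysis on Noncompact Symmetric Space}

\subsection{Noncompact Riemannian Symmetric Space}
Throughout, $G=KAN$ is an Iwasawa decomposition of a connected noncompact semisimple Lie group with finite center, and $X=G/K$ has origin $o=eK$. Let $\lieA$ and $\lieN$ be the Lie algebras of $A$ and $N$, and let $r=\dim\lieA$. Let $W$ be the Weyl group, and $\varrho\in\lieA^*$ half the sum of the positive roots with multiplicities. The boundary $\bdX=K/M$, where $M$ is the centralizer of $A$ in $K$, carries the invariant probability measure $\dd u$.

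Every point of $X$ is uniquely $n\exp(t)[o]$ with $n\in N$ and $t\in\lieA$. The composite distance $\iprod{x,u}\in\lieA$ is determined by
\begin{equation}\label{eq:dist}
\iprod{n\exp(t)[o],eM}=t,\qquad \iprod{x,kM}=\iprod{k^{-1}[x],eM}\quad(k\in K).
\end{equation}

\subsection{Helgason-Fourier Transform}
With $\cc(\lambda)$ the Harish-Chandra function, put
\[
\widehat f(\lambda,u):=\int_Xf(x)e^{(-i\lambda+\varrho)\iprod{x,u}}\dd x,\qquad
\dd\mu:=\frac{\dd\lambda\,\dd u}{|W||\cc(\lambda)|^2}.
\]
We choose dual coordinates $\lieA\cong\RR^r\cong\lieA^*$ in which $\dd\lambda$ is the standard Lebesgue measure. Like the original proof, ours takes the following facts as known. Let $f\in C_c^\infty(X)$.
\begin{itemize}
\item[(H1)] $f(x)=\int\widehat f(\lambda,u)e^{(i\lambda+\varrho)\iprod{x,u}}\dd\mu$ for all $x\in X$.
\item[(H2)] The map $f\mapsto\widehat f$ extends to an isometry $\FF:L^2(X)\to L^2(\mu)$.
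\item[(H3)] The function $\widehat f(\lambda,u)|\cc(\lambda)|^{-2}$ is smooth, and Schwartz in $\lambda$ uniformly in $u$. It is the absolutely convergent Helgason-Fourier transform of a function $\cc[f]$.
\end{itemize}
For (H1) and (H2), see \citet[Ch.~III, Theorems~1.3 and~1.5]{GASS}.

Fact (H3) is what makes the definition of $R$ meaningful. By \citet{Eguchi1979}, the transform converges absolutely on Harish-Chandra's Schwartz space of $X$. It maps that space onto the smooth functions $\psi(\lambda,u)$ that decrease rapidly in $\lambda$ with all derivatives, and for which $\int\psi(\lambda,u)e^{(i\lambda+\varrho)\iprod{x,u}}\dd u$ is $W$-invariant in $\lambda$. By the Gindikin-Karpelevich formula \citep[Ch.~IV, Theorem~6.14]{GGA}, $|\cc|^{-2}$ is smooth and $W$-invariant with polynomially bounded derivatives. So multiplication by $|\cc|^{-2}$ preserves this class, which gives (H3).

\section{Fully-Connected Layer on Symmetric Space}

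The following objects are those of \citet{SII2022}, with the limits made explicit.

\subsection{Network Definition}
\begin{dfn}
For a function $\gamma$ on $\lieA^*\times\bdX\times\RR$, put $S[\gamma]:=\lim_{\eps\to0}S_\eps[\gamma]$, where
\[
S_\eps[\gamma](x):=\int_{\lieA^*}\chi(\eps a)\left[\int_{\bdX}\int_\RR\gamma(a,u,b)\,\sigma(a\iprod{x,u}-b)\,e^{\varrho\iprod{x,u}}\dd b\,\dd u\right]\dd a.
\]
\end{dfn}
If the bracket is integrable in $a$, then $S[\gamma](x)$ is its ordinary integral, by dominated convergence. The same is true with any Schwartz window equal to $1$ at the origin.

\subsection{Ridgelet Transform}
\begin{dfn}
For $f\in C_c^\infty(X)$, put
\begin{align*}
R[f;\rho](a,u,b)&:=\int_X\cc[f](x)\,\overline{\rho(a\iprod{x,u}-b)}\,e^{\varrho\iprod{x,u}}\dd x,\\
\iiprod{\sigma,\rho}&:=\frac{|W|}{2\pi}\int_\RR\sigma^\sharp(\omega)\overline{\rho^\sharp(\omega)}|\omega|^{-r}\dd\omega=\frac{|W|}{2\pi}C(\infty).
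\end{align*}
\end{dfn}

\subsection{Reconstruction Formula}
\begin{thm}[Reconstruction formula]\label{thm:reconst}
Let $\sigma\in\Sch'(\RR)$ and $\rho\in\Sch(\RR)$ be any pair for which $\iiprod{\sigma,\rho}$ exists. Then
\[
S[R[f;\rho]]=\iiprod{\sigma,\rho}f
\]
at every point of $X$ for $f\in C_c^\infty(X)$, and in $L^2$ for $f\in L^2(X)$. The latter means that the operators $f\mapsto S_\eps[R[f;\rho]]$ extend boundedly to $L^2(X)$ and converge strongly to $\iiprod{\sigma,\rho}\mathrm{Id}$. If $\iiprod{\sigma,\rho}$ converges only conditionally, the window $\chi$ is to be replaced by its average $\widetilde\chi(a):=\int\varphi(y)\chi(|y|a)\dd y$.
\end{thm}
The proof, in Appendix~\ref{sec:proof.reconst}, applies Lemma~\ref{lem:key} in each direction $u$ and averages over $u$.

\subsection{$cc$-Universality}
Write $\Delta_\theta\sigma:=\sigma(\cdot+\theta)-\sigma$.
\begin{thm}[$cc$-universality]\label{thm:cc}
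Let $\sigma:\RR\to\CC$. Suppose that, for some $j\ge0$ and $\theta>0$, the function $\tau:=\Delta_\theta^j\sigma$ is locally Riemann integrable and is not a.e.\ equal to a polynomial. Then, for every compact $Z\subset X$, every $f\in C(Z)$ is a uniform limit on $Z$ of finite networks
\[
\sum_{i=1}^nc_i\,\sigma(a_i\iprod{x,u_i}-b_i)\,e^{\varrho\iprod{x,u_i}}.
\]
\end{thm}
The proof is in Appendix~\ref{sec:proof.cc}. The case $j=0$ covers all continuous non-polynomial activations, with no growth condition. The original hypothesis is that $\tau$ be bounded and Lipschitz, which implies ours unless $\tau$ is constant.

For constant $\tau$ the original statement can fail. Let $L:=\Delta_X+|\varrho|^2$, where $\Delta_X$ is the Laplace-Beltrami operator and norms are those of the metric. Then $L^{n+1}$ multiplies $e^{(i\lambda+\varrho)\iprod{x,u}}$ by $(-|\lambda|^2)^{n+1}$. Differentiating at $\lambda=0$ shows that $L^{n+1}$ annihilates every network whose activation is a polynomial of degree $n$. On an open ball this equation passes to uniform limits in the sense of distributions, so such networks are not universal.

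\section{Example: Hyperbolic Networks}
On the Poincar\'e ball we have $r=1$ and $e^{\iprod{x,u}}=(1-|x|^2)/|x-u|^2$. In the hyperboloid coordinates $y_0=(1+|x|^2)/(1-|x|^2)$ and $y=2x/(1-|x|^2)$, this reads
\[
e^{-\iprod{x,u}}=y_0-y\cdot u.
\]
The argument of Appendix~\ref{sec:proof.cc} writes every polynomial on the hyperboloid as a finite linear combination of powers of these linear forms. Each power is then approximated by neurons with a single normal $u$. This parallels the expansion of a Euclidean polynomial in powers $(a\cdot x)^n$.

\section{Discussion}

\paragraph{Comparison of the Reconstruction Proofs.}
Both proofs rest on Helgason's inversion formula. This is unavoidable, since Theorem~\ref{thm:reconst} for $\sigma(b)=e^{ib}$ is that formula. The task is to pass from this one activation to all of $\Sch'(\RR)$. The original calculation is also brief, and Fubini's theorem justifies it when $\nu|\omega|^{-r}$ is an integrable function and $\nu$ has no part supported at the origin. The saving lies in the general case. Lemma~\ref{lem:key} holds for all pairs $(\sigma,\rho)$ and uses one substitution, of Jacobian one. Since $\varphi$ vanishes near $0$, the singularity of $\sigma^\sharp$ at the origin never has to be analyzed.

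\paragraph{Comparison of the Universality Proofs.}
The original proof uses the reconstruction formula, the choice of an admissible $\rho$, decay and Lipschitz estimates for $R[f;\rho]$, and the discretization of a Bochner integral. Ours uses none of these, and none of (H1)--(H3). It remains constructive: approximate $f$ by a polynomial, solve a finite linear system, and take difference quotients of the mollified activation. Unlike the original weights, the resulting weights are not samples of $R[f;\rho]$.

\appendix

\section{Proofs}

\subsection{Theorem~\ref{thm:reconst} (Reconstruction Formula)}\label{sec:proof.reconst}
\begin{proof}
Put $U_tf:=\FF^*[e^{-i\lambda\cdot t}\FF f]$. By (H2), the $U_t$ are contractions of $L^2(X)$, strongly continuous in $t$, with $U_0=\mathrm{Id}$. For $f\in C_c^\infty(X)$,
\[
U_tf(x)=\int e^{-i\lambda\cdot t}\,\widehat f(\lambda,u)\,e^{(i\lambda+\varrho)\iprod{x,u}}\dd\mu
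\]
is a Schwartz function of $t$ by (H3), and equals $f(x)$ at $t=0$ by (H1).

\textbf{Step 1 (average over $u$).} Let $f\in C_c^\infty(X)$. By (H3), the image of the finite measure $\cc[f](x)e^{\varrho\iprod{x,u}}\dd x$ under $x\mapsto\iprod{x,u}$ has Euclidean Fourier transform $\widehat f(\cdot,u)|\cc|^{-2}$. It therefore has the density
\[
g_u(t):=(2\pi)^{-r}\int\widehat f(\lambda,u)|\cc(\lambda)|^{-2}e^{i\lambda\cdot t}\dd\lambda,
\]
which is Schwartz uniformly in $u$, and $R[f;\rho](a,u,b)=\int g_u(t)\overline{\rho(a\cdot t-b)}\dd t$. Apply \eqref{eq:key} with $g=g_u$ and $y=\iprod{x,u}$, multiply by $e^{\varrho\iprod{x,u}}$, and integrate over $u$. The uniform bounds permit Fubini's theorem, and we obtain
\begin{equation}\label{eq:main}
S_\eps[R[f;\rho]](x)=\frac{|W|}{2\pi}\int_{\RR^r}\kappa(t)\,U_{\eps t}f(x)\,\dd t.
\end{equation}

\textbf{Step 2 (let $\eps\to0$).} If $\iiprod{\sigma,\rho}$ converges absolutely, then $\kappa\in L^1$ and $\frac{|W|}{2\pi}\int\kappa=\iiprod{\sigma,\rho}$. By dominated convergence, \eqref{eq:main} tends to $\iiprod{\sigma,\rho}f(x)$. The right side of \eqref{eq:main} also defines an operator on $L^2(X)$ of norm at most $\frac{|W|}{2\pi}\|\kappa\|_1$. For every $f\in L^2(X)$, dominated convergence again gives
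\[
\big\|S_\eps[R[f;\rho]]-\iiprod{\sigma,\rho}f\big\|_2\le\frac{|W|}{2\pi}\int|\kappa(t)|\,\|U_{\eps t}f-f\|_2\,\dd t\to0.
\]
If the convergence is only conditional, this step takes an integration by parts, given in Appendix~\ref{sec:cond}.
\end{proof}

\subsection{Theorem~\ref{thm:cc} ($cc$-Universality)}\label{sec:proof.cc}
We use two textbook facts about nonzero finite-dimensional continuous complex representations \citep{Knapp2002}. For a connected semisimple Lie group, each is a direct sum of irreducible ones (Weyl). For a connected solvable Lie group, each has a joint eigenvector (Lie). By an \emph{exponential} we mean a function $e^{\ell\iprod{\cdot,u}}$ with $\ell\in\lieA^*$ and $u\in\bdX$.

\begin{proof}
\textbf{Step 1 (networks approximate exponentials).} On a compact interval, let $E$ be the uniform closure of the span of the functions $z\mapsto\tau(\alpha z-\beta)$, $\alpha,\beta\in\RR$. Let $\psi\in C_c^\infty(\RR)$. As $h\to0$, the sums $h\sum_{i\in\mathbb Z}\tau(z-ih)\psi(ih)$ tend to $(\tau*\psi)(z)$ locally uniformly. Indeed, up to $O(h)$, the error is bounded by a multiple of the oscillation sum of $\tau$ over a partition of mesh at most $h$ of a fixed interval. So $(\tau*\psi)(\alpha z)$ lies in $E$ for all $\alpha$.

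Taking $n$-th difference quotients in $\alpha$ at $0$ gives $z^n(\tau*\psi)^{(n)}(0)\in E$. The distribution $\tau^{(n)}$ is nonzero, so some $\psi$ makes this coefficient nonzero. Thus $E$ contains all polynomials, and hence $e^z$.

Now substitute $z=(\ell-\varrho)\iprod{x,u}$ and multiply by $e^{\varrho\iprod{x,u}}$; both are bounded on $Z$. Since $\tau$ is a finite linear combination of translates of $\sigma$, every exponential is a uniform limit of finite networks on $Z$.

\textbf{Step 2 (polynomials are dense).} Let $\mathfrak g=\mathfrak k\oplus\mathfrak p$ be the Cartan decomposition. Choose a basis of $\mathfrak g$ in which $\Ad(K)$ is orthogonal, $\ad(\mathfrak p)$ is symmetric, and $\Ad(A)$ is positive diagonal. Put
\[
P(gK):=\Ad(g)\Ad(g)^\top.
\]
Every point of $X$ is $\exp(Y)[o]$ with $Y\in\mathfrak p$, and $P$ maps it to $e^{2\ad Y}$, which determines $Y$. So $P$ is injective. Let $V_n$ be the space of complex polynomials of degree at most $n$ in the entries of $P$, viewed as functions on $X$. By the Stone-Weierstrass theorem, $\bigcup_nV_n$ is dense in $C(Z)$.

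\textbf{Step 3 (polynomials are sums of exponentials).} We have $P(g[x])=\Ad(g)P(x)\Ad(g)^\top$. So $G$ acts on the finite-dimensional space $V_n$ by translation, and $A$ multiplies each monomial by a positive scalar. By Weyl's theorem, it suffices to treat an irreducible subspace $V\subset V_n$.

By Lie's theorem, there are a nonzero $p\in V$ and a character $\zeta$ of $AN$ such that $p(g[x])=\zeta(g)p(x)$ for $g\in AN$. This character is positive on $A$, and it is trivial on $N$ because $\lieN=[\lieA,\lieN]$. Taking $x=o$ and using \eqref{eq:dist}, we find
\[
p=p(o)\,e^{\ell\iprod{\cdot,eM}}\quad\text{for some }\ell\in\lieA^*.
\]
Since $V$ is irreducible and $G=KAN$, the $K$-translates of $p$ span $V$. By \eqref{eq:dist}, they are multiples of the exponentials $e^{\ell\iprod{\cdot,kM}}$. Together with Steps~1 and~2, this proves the theorem.
\end{proof}

\section{Further Details on Convergence}\label{sec:conv}

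\subsection{Conditionally Convergent Scalar Product}\label{sec:cond}
Assume only that $C(\infty)$ exists. By \eqref{eq:mass}, $C$ is bounded and $C^1$ on $[0,\infty)$, with $C(0)=0$. Let $f\in C_c^\infty(X)$. With the window $\widetilde\chi$, formula \eqref{eq:main} shows that the network equals $|W|/2\pi$ times
\[
\iint\kappa(t)\varphi(y)\,U_{\eps|y|t}f(x)\,\dd y\,\dd t
=\int_0^\infty C'(s)v(\eps s)\dd s
=-\int_0^\infty C(s/\eps)v'(s)\dd s,
\]
where $v(s):=\int\varphi(y)U_{sy}f(x)\dd y=\FF^*[\chi(s\lambda)\widehat f\,](x)$ decreases rapidly. For the first equality, exchange the directions of $t$ and $y$ in polar coordinates, which leaves $\kappa(t)\varphi(y)$ unchanged.

As $\chi$ is radial, $\int_0^\infty|\partial_s\chi(s\lambda)|\dd s$ is a finite constant independent of $\lambda\ne0$. By Fubini's theorem, the network is therefore $\FF^*[m_\eps\widehat f\,](x)$, where
\[
m_\eps(\lambda):=-\frac{|W|}{2\pi}\int_0^\infty C(s/\eps)\,\partial_s\chi(s\lambda)\,\dd s.
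\]
These multipliers are uniformly bounded and tend to $\iiprod{\sigma,\rho}$ for every $\lambda\neq0$. Dominated convergence in $L^1(\mu)$ and (H1) give the pointwise statement. Dominated convergence in $L^2(\mu)$ and (H2) give the $L^2$ statement. \qed

\subsection{When the Window Can Be Dropped}
This subsection is not used in the proofs above.

\begin{prop}
Assume one of the following.
\begin{itemize}
\item[(i)] Near $0$, $\nu$ is a measure with no atom at $0$, and $|\omega|^{-r}$ is $|\nu|$-integrable there.
\item[(ii)] $\rho^\sharp$ vanishes at $0$ to a sufficiently high order, depending on $\sigma$ and $r$.
\end{itemize}
Then $\iiprod{\sigma,\rho}$ converges absolutely. For $f\in C_c^\infty(X)$, so does the integral over $a$ in $S[R[f;\rho]](x)$, without a window.
\end{prop}

\begin{proof}
By \eqref{eq:bias}, the integral over $(u,b)$ equals $\frac{|W|}{2\pi}\nu[F_x(\omega a)]$, where
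\[
F_x(\lambda):=\frac1{|W||\cc(\lambda)|^2}\int_{\bdX}\widehat f(\lambda,u)e^{(i\lambda+\varrho)\iprod{x,u}}\dd u.
\]
Also $\kappa(t)=\nu[\varphi(\omega t)]$. So it suffices to show that the continuous function $a\mapsto\nu[F(\omega a)]$ is integrable for every $F\in\Sch(\RR^r)$.

For (ii), choose $n$ such that $\sigma^\sharp$ is bounded by the seminorm $\max_{j\le n}\sup_\omega(1+|\omega|)^n|h^{(j)}(\omega)|$, and let $\rho^\sharp$ vanish to order $2n+r+1$. For $j\le n$ and $|a|\ge1$,
\[
(1+|\omega|)^n|\partial_\omega^j\rho^\sharp(\omega)|\lesssim|\omega|^{n+r+1},\qquad
|\partial_\omega^jF(\omega a)|\lesssim|a|^n|\omega a|^{-n-r-1}.
\]
Leibniz's rule gives $\nu[F(\omega a)]=O(|a|^{-r-1})$.

For (i), write $\rho^\sharp=\eta(s\omega)\rho^\sharp+(1-\eta(s\omega))\rho^\sharp$ with $s$ large. The first part satisfies (ii). For the second, use Tonelli's theorem and $\int|F(\omega a)|\dd a=|\omega|^{-r}\|F\|_1$.
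\end{proof}

The window cannot always be dropped. On three-dimensional hyperbolic space, $|\cc(\lambda)|^{-2}$ is a multiple of $\lambda^2$. Take $\sigma(b)=b^2$, $\rho^\sharp(0)\neq0$, and a nonzero $f\ge0$. Then $\iiprod{\sigma,\rho}=0$, but $\nu[F_x(\omega a)]$ is a nonzero multiple of $a^2$.

Nor can the point $\omega=0$ be counted in the scalar product. Take $r$ even, $\sigma=1$, and $\rho$ the $r$-th derivative of a Gaussian. Then $q=0$, so the network vanishes. However, the pairing of $\sigma^\sharp=2\pi\delta$ with the smooth function $\overline{\rho^\sharp}|\omega|^{-r}$ is nonzero.

\end{document}
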